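\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{intuition}{Intuition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Leb}{\operatorname{Leb}}

\title{Selection of Narratives without Resolution of Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Bayesian agent may have a continuum of parameters that fit her data best. Jin (2026) proves that her posterior converges almost surely, at a polynomial rate, to those with the smallest \textit{local learning coefficient}, and at such a rate to no smaller closed set. His proof resolves the singularities of the model and studies the likelihood chart by chart. We give a short proof of the same theorem in the original coordinates. The Cauchy-Schwarz inequality reduces posterior probabilities to prior probabilities of near-minimizers, and a finite subcover compares these across regions. The one geometric step, that a single volume has a power-law exponent, follows from replacing integrals by inscribed rectangles. The proof covers misspecified models, priors that vanish, and general outcome spaces.
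\end{abstract}

\section{Introduction}

\subsection{Motivation and Overview}

We consider an agent who sees independent draws from a fixed distribution and updates a prior over a continuum of parameters. By \citet{berk}, her belief accumulates near the parameters that minimize the Kullback-Leibler (KL) divergence. The central result of \citet{jin}, his Theorem 1, says which minimizers survive: those with the smallest \textit{local learning coefficient}. It is the reason that learning selects among narratives in his paper, and his results on singular equilibrium and stability are deduced from it.

The proof in \citet[Sections S.1--S.4]{jin} has several stages. Hironaka's theorem turns the divergence, the prior, and the boundary constraints simultaneously into monomials. Monomial integrals are then estimated, and their exponents are matched with the local learning coefficient. On each chart, the log-likelihood is put in Watanabe's standard form and controlled by a central limit theorem and a compact law of the iterated logarithm in a space of continuous functions. Finally, one tracks which coordinates of which charts attain the smallest exponent.

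We replace these stages by three lemmas. First, the Cauchy-Schwarz inequality bounds the sampling noise at every parameter at once by Pearson's chi-squared statistic (Lemma \ref{noise}). Second, the prior probability that the divergence is within $\epsilon$ of its minimum is $\epsilon^{\ell+o(1)}$ for some finite $\ell$ (Lemma \ref{volume}). We prove this by eliminating one coordinate at a time, and never compute $\ell$. Third, a finite subcover passes from local learning coefficients to exponents of compact sets (Lemma \ref{cover}). Together, the lemmas give the exact polynomial rate at which any set loses posterior probability (Proposition \ref{rate}), and both parts of the theorem follow.

Apart from classical probability, the proof cites two standard properties of sets defined by analytic inequalities and quantifiers (Fact \ref{tame}). Their one-dimensional sections have boundedly many pieces, and the functions of one variable that they define grow like powers. These are nontrivial theorems, but they say nothing about volumes, integrals, or likelihoods, and their proofs do not require resolution of singularities.

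Jin states his theorem for finitely many outcomes and extends it to general outcome spaces in a supplement. Our Supplemental Appendix covers that extension. Only the first lemma needs another argument, which uses the curve selection lemma.

\subsection{Related Literature}

\paragraph{Learning and misspecified learning.}
The model and Theorem \ref{main} are due to \citet{jin}, whose proof is the only earlier one we know. He explains the result informally by comparing the posterior mass at date $t$ with the volume of parameters whose divergence is within $1/t$ of the minimum (his Intuition 2). Our proof makes that explanation rigorous as it stands. Our covering argument is a relative of his proof that the local learning coefficient is lower semicontinuous.

\paragraph{Singular learning theory.}
\citet{wat01,wat09,wat10} derives the asymptotics of the marginal likelihood in singular models. From this theory we take the idea, also used by Jin, of measuring the noise against the square root of the divergence and absorbing it by the AM-GM inequality. \citet{bpp} simplify Watanabe's integral estimates by probabilistic arguments, starting from a model that has already been resolved. \citet{wy} bound the risk of a Gibbs posterior by a deterministic integral, under an exponential moment condition and for small learning rates, and then evaluate the integral by singular learning theory. We need almost sure bounds in both directions for the ordinary posterior.

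\paragraph{Tame geometry.}
The conclusion of Lemma \ref{volume} is known in sharper forms, through resolution \citep{wat09} or the integration theory of subanalytic functions \citep{clr}. We prove it because it is the geometric content of the theorem. The closest precedents we know for our argument are \citet{ms} and \citet{mw}, who measure sets in o-minimal structures by inner and outer approximations. In the Supplemental Appendix, we test an inequality between analytic functions along arcs, an idea from the theory of integral closure \citep{ljt,gaffney}.

\section{Model}

\subsection{Exogenous Learning}

Outcomes $y_1,y_2,\ldots$ are drawn independently from a distribution $P_*$ on a finite set $Y$, and $\E$ denotes expectation under $P_*$. The agent has subjective distributions $Q_\theta$ indexed by $\theta\in\Theta\subseteq\R^d$ and a prior $\mu_0$ on $\Theta$. Her posterior after $t$ observations is $\mu_t$.

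\begin{assumption}\label{a1}
There is a connected open set $\Theta^{(R)}\subseteq\R^d$ for which the following hold.
\begin{enumerate}[(i)]
\item (Support): Every $Q_\theta$ has the same support as $P_*$.
\item (Parameters): $\Theta$ is compact and convex, and is cut out of $\Theta^{(R)}$ by finitely many inequalities $q_i\geq0$, with each $q_i$ real analytic on $\Theta^{(R)}$.
\item (Prior): $\mu_0$ has density $\phi w$, where $\phi>0$ is smooth and $w\geq0$ is real analytic on $\Theta^{(R)}$.
\end{enumerate}
\end{assumption}

The main text of \citet{jin} has $w\equiv1$, and his supplement allows any such $w$.

\subsection{Kullback-Leibler Divergence}

Let $\Theta^*$ be the set of minimizers of $\theta\mapsto D_{KL}(P_*\|Q_\theta)$ on $\Theta$. We suppose that the minimum is finite and attained. It need not be zero, so the model may be misspecified. Fix $\theta_0\in\Theta^*$ and set
\[
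f(y,\theta):=\log\frac{Q_{\theta_0}(y)}{Q_\theta(y)},\qquad
K(\theta):=\E f(y,\theta),\qquad
K_t(\theta):=\frac1t\sum_{s\leq t}f(y_s,\theta).
\]
Then $K\geq0$ on $\Theta$, with equality exactly on $\Theta^*$. For Borel $S\subseteq\Theta$, Bayes' rule reads
\begin{equation}\label{bayes}
\mu_t(S)=\frac{Z_t(S)}{Z_t(\Theta)},\qquad Z_t(S):=\int_Se^{-tK_t}\,d\mu_0.
\end{equation}

\begin{assumption}\label{a2}
The log-likelihood ratio has the following properties.
\begin{enumerate}[(i)]
\item (Analyticity): The map $\theta\mapsto f(\cdot,\theta)$ extends to a holomorphic $L^2(P_*)$-valued map on an open set $\Theta^{(C)}\subseteq\C^d$ containing $\Theta^{(R)}$, and $M:=\sup_{\theta\in\Theta^{(C)}}|f(\cdot,\theta)|$ is in $L^2(P_*)$.
\item (Renormalizability): For some $c,\epsilon_0>0$ and some open $V\supseteq\Theta^*$, we have $K(\theta)\geq c\,\E f(y,\theta)^2$ whenever $\theta\in\Theta\cap V$ and $K(\theta)\leq\epsilon_0$.
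\end{enumerate}
\end{assumption}

Jin also imposes weak identification and richness, which we do not invoke. By (i), $K$ extends to a real analytic function on $\Theta^{(R)}$. On the part of $\Theta$ not covered by (ii), $K$ is bounded away from zero by compactness, while $\E f(y,\theta)^2\leq\E M^2$. Hence there is a constant $C_0$ with
\begin{equation}\label{variance}
\E f(y,\theta)^2\leq C_0K(\theta)\qquad\text{for all }\theta\in\Theta.
\end{equation}

\begin{remark}
Finiteness of $Y$ enters only the proof of Lemma \ref{noise}. Supplemental Appendix \ref{general} proves that lemma for standard Borel outcome spaces, so our results hold under the general conditions of \citet[Definition S.1]{jin}.
\end{remark}

\section{Exponents and Exogenous Convergence}

This section attaches an exponent to every set of parameters, recovers the local learning coefficient from the exponents of small balls, and states the results.

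\subsection{Local Learning Coefficient}

\begin{defn}[Exponent]
For Borel $S\subseteq\Theta$, let $v(S,\epsilon):=\mu_0(S\cap\{K\leq\epsilon\})$. With $\log0:=-\infty$, the \textbf{exponent} of $S$ is
\[
\ell(S):=\liminf_{\epsilon\downarrow0}\frac{\log v(S,\epsilon)}{\log\epsilon}\in[0,\infty].
\]
\end{defn}

Shrinking a set can only raise its exponent, so the limit in the next definition exists and is a supremum over $r$.

\begin{defn}[Local learning coefficient]
The \textbf{local learning coefficient} of $\theta\in\Theta$ is
\[
\lambda(\theta):=\lim_{r\downarrow0}\ell(\Theta\cap B(\theta,r)).
\]
Write $\underline\lambda:=\inf_{\Theta^*}\lambda$. The \textbf{concentration set} is $\Theta^{**}:=\{\theta\in\Theta^*:\lambda(\theta)=\underline\lambda\}$.
\end{defn}

Off $\Theta^*$, we have $\lambda=\infty$ because $K$ is continuous. On $\Theta^*$, $\lambda$ is Jin's prior-weighted coefficient. When $w\equiv1$, the prior and Lebesgue measure on $\Theta$ are within constant factors of each other, so $\lambda$ is also the coefficient of his Definition 2.

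\subsection{Exogenous Convergence}

We now state the theorem.

\begin{theorem}[{\citealp[Theorem 1]{jin}}]\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[(i)]
\item Each open $U\supseteq\Theta^{**}$ admits a constant $\epsilon(U)>0$ such that, with probability one, $\mu_t(\Theta\setminus U)\leq t^{-\epsilon(U)}$ for all large $t$. Hence $\mu_t(U)\to1$ with probability one.
\item Any closed $F\subseteq\Theta$ for which (i) holds with $F$ in place of $\Theta^{**}$ contains $\Theta^{**}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Both parts are read off from one formula.

\begin{proposition}[Rate of decay]\label{rate}
Under Assumptions \ref{a1} and \ref{a2}, $\underline\lambda$ is finite and, with probability one, every Borel $S\subseteq\Theta$ satisfies
\[
\limsup_{t\to\infty}\frac{\log\mu_t(S)}{\log t}=\underline\lambda-\ell(S).
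\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{proof}[Proof sketch of Theorem \ref{main}]
Almost surely, $tK_t$ lies between $tK/2$ and $3tK/2$, up to an error $o(\log t)$ that is uniform in $\theta$. So $Z_t(S)$ has the same polynomial order as $v(S,1/t)$, which leads to Proposition \ref{rate}. A compact set that misses $\Theta^{**}$ is covered by finitely many balls with exponents above $\underline\lambda$, which gives (i). A ball around a point of $\Theta^{**}$ has exponent $\underline\lambda$, which gives (ii).
\end{proof}

\begin{intuition}
The exponent is a lower limit. It therefore bounds $v(S,1/t)$ from above at every large date, which is what the numerator of \eqref{bayes} needs in part (i). From below, it gives a bound only along a subsequence of dates, which is too little for the denominator. Geometry is needed only to close this gap, that is, to show that the lower limit defining $\ell(\Theta)$ is a limit.

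Maximization preserves the class of functions that can be defined by analytic inequalities and quantifiers, and a function of one variable in this class behaves like a power. Integration leaves the class. We therefore replace each one-dimensional integral by the area of the largest rectangle under the graph, and check that the exponent is unchanged.
\end{intuition}

\begin{example}[Rectangles]
Let $K(\theta)=\theta_1^2\theta_2^2$ on $[0,1]^2$, with the uniform prior. For fixed $\theta_1$, the largest rectangle under the indicator of $\{K\leq1/t\}$ has area $\min\{1,t^{-1/2}/\theta_1\}$. The largest rectangle under this function of $\theta_1$ has area $t^{-1/2}$. The true value is $v(\Theta,1/t)=t^{-1/2}(1+\frac12\log t)$, so only the logarithm is lost.
\end{example}

\section{Concluding Remarks}

Theorem \ref{main} concerns powers of $t$, and our proof is short because it keeps track of nothing finer. Theorems 3 and 4 of \citet{jin} use it only through its statement, so they too can be obtained without resolution of singularities. Our argument does not recover the logarithmic factors by which Jin breaks ties between narratives, or the fact that $\lambda$ takes finitely many values, which he uses for the narrative decomposition. Neither is part of Theorem \ref{main}.

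\appendix
\section{Proofs}

\subsection{Sampling Noise}

\begin{lemma}\label{noise}
There are random variables $R_t\geq0$ with $R_t=o(\log t)$ almost surely such that
\[
t|K_t(\theta)-K(\theta)|\leq\sqrt{R_t\cdot tK(\theta)}\qquad\text{for all }\theta\in\Theta.
\]
\end{lemma}
\begin{proof}
Discard the outcomes with $P_*(y)=0$. Let $n_t(y)$ count the occurrences of $y$ up to date $t$, so that $t(K_t(\theta)-K(\theta))=\sum_y(n_t(y)-tP_*(y))f(y,\theta)$. By Cauchy-Schwarz and \eqref{variance},
\[
t^2(K_t(\theta)-K(\theta))^2\leq\chi_t^2\cdot t\,\E f(y,\theta)^2\leq C_0\chi_t^2\cdot tK(\theta),
\qquad
\chi_t^2:=\sum_y\frac{(n_t(y)-tP_*(y))^2}{tP_*(y)}.
\]
The law of the iterated logarithm for coin tossing gives $(n_t(y)-tP_*(y))^2=O(t\log\log t)$ almost surely for each $y$. Take $R_t:=C_0\chi_t^2$.
\end{proof}

\subsection{Existence of the Exponent}

The \textit{definable} sets, also called globally subanalytic, form the smallest family of subsets of the spaces $\R^n$ with two properties. It contains the solution sets of polynomial inequalities, and the graph over any compact box of a function that is real analytic near that box. It is closed under finite unions, complements, products, and coordinate projections. A function is definable if its graph is. Since projections express quantifiers, anything described from definable objects by logical connectives and quantifiers over real numbers is definable. A supremum is one example.

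\begin{fact}[{\citealp{vdd86}; see also \citealp{ddd} and \citealp[Chapter 3]{vdd98}}]\label{tame}
\leavevmode
\begin{enumerate}[(a)]
\item Each definable $A\subseteq\R^{n+1}$ is Borel, and there is $N$ such that every section $\{u\in\R:(z,u)\in A\}$, $z\in\R^n$, is a union of at most $N$ points and open intervals.
\item Each definable $g:[1,\infty)\to(0,\infty)$ satisfies $g(t)/t^q\to c$ as $t\to\infty$, for some rational $q$ and some $c\in(0,\infty)$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{volume}
The exponent $\ell(\Theta)$ is finite, and $\log v(\Theta,\epsilon)/\log\epsilon\to\ell(\Theta)$ as $\epsilon\downarrow0$.
\end{lemma}
\begin{proof}
We first prove the following claim by induction on $n$.
\begin{quote}
If $g:[1,\infty)\times[0,1]^n\to[0,1]$ is definable and $I(t):=\int_{[0,1]^n}g(t,x)\,dx$ is positive for all $t$, then $\log I(t)/\log t$ has a finite limit as $t\to\infty$.
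\end{quote}
For $n=0$, this follows from Fact \ref{tame}(b). For $n\geq1$, write $x=(z,u)$ with $u\in[0,1]$, and let
\[
\tilde g(t,z):=\sup\{s(b-a):\ s\in[0,1],\ 0\leq a\leq b\leq1,\ g(t,z,u)\geq s\text{ for all }u\in(a,b)\}.
\]
This function is definable and takes values in $[0,1]$. By Fact \ref{tame}(a), the set $\{u:g(t,z,u)\geq s\}$ is a union of at most $N$ points and open intervals, with $N$ independent of $(t,z,s)$. Fix $p\in(0,1)$. For $s\in(0,1]$, each of these intervals has length at most $\min\{1,\tilde g(t,z)/s\}\leq(\tilde g(t,z)/s)^p$. Therefore
\[
\tilde g(t,z)\leq\int_0^1g(t,z,u)\,du=\int_0^1\Leb\{u:g(t,z,u)\geq s\}\,ds\leq\frac{N}{1-p}\,\tilde g(t,z)^p.
\]
Let $\tilde I(t):=\int_{[0,1]^{n-1}}\tilde g(t,z)\,dz$. Integrating over $z$ and using Jensen's inequality gives
\[
\tilde I(t)\leq I(t)\leq\frac{N}{1-p}\,\tilde I(t)^p.
\]
In particular, $\tilde I>0$, so by induction $\log\tilde I(t)/\log t$ has a finite limit $L$. The lower and upper limits of $\log I(t)/\log t$ then lie between $L$ and $pL$. Letting $p\uparrow1$ proves the claim.

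To apply it, translate and rescale so that $\Theta\subseteq[0,1]^d$. Let $g(t,\theta):=w(\theta)/\max_\Theta w$ if $\theta\in\Theta$ and $K(\theta)\leq1/t$, and $g(t,\theta):=0$ otherwise. This function is definable, because $\Theta$ is covered by finitely many compact boxes in $\Theta^{(R)}$, where $K$, $w$, and the $q_i$ are analytic.

Since $\mu_0(\Theta)=1$, we have $w\not\equiv0$, and the convex set $\Theta$ is the closure of its interior. So the nonempty, relatively open set $\{\theta\in\Theta:K(\theta)<1/t\}$ contains a ball. By the identity theorem, $w$ does not vanish throughout this ball, and hence $I(t)>0$. Finally, $v(\Theta,1/t)/I(t)$ stays between two positive constants, because $\phi$ does on $\Theta$. The claim now gives the lemma.
\end{proof}

\subsection{The Local Learning Coefficient}

\begin{lemma}\label{cover}
The set $\Theta^{**}$ is nonempty and $\underline\lambda=\ell(\Theta)$. Every compact $S\subseteq\Theta\setminus\Theta^{**}$ has $\ell(S)>\underline\lambda$.
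\end{lemma}
\begin{proof}
By monotonicity, $\lambda\geq\ell(\Theta)$ on $\Theta$. Suppose that $S\subseteq\Theta$ is compact and $\lambda>\ell(\Theta)$ on $S$. Each point of $S$ is the center of a relatively open ball with exponent above $\ell(\Theta)$, and finitely many of these, $B_1,\ldots,B_m$, cover $S$. Since $\ell(\Theta)$ is finite, there is a real $a>\ell(\Theta)$ that is less than every $\ell(B_i)$. For small $\epsilon$,
\[
v(S,\epsilon)\leq\sum_iv(B_i,\epsilon)\leq m\epsilon^a,
\]
so $\ell(S)\geq a>\ell(\Theta)$.

This conclusion is false for $S=\Theta$. Hence some $\theta\in\Theta$ has $\lambda(\theta)=\ell(\Theta)$, and $\theta\in\Theta^*$ because $\lambda(\theta)<\infty$. This proves the first assertion. It follows that $\lambda>\ell(\Theta)$ on $\Theta\setminus\Theta^{**}$, so the previous paragraph proves the second.
\end{proof}

\subsection{Proofs of Proposition \ref{rate} and Theorem \ref{main}}\label{app:main}

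\begin{proof}[Proof of Proposition \ref{rate}]
By Lemmas \ref{volume} and \ref{cover}, $\underline\lambda=\ell(\Theta)<\infty$. Fix a sequence of outcomes along which $R_t=o(\log t)$. Lemma \ref{noise} and AM-GM give
\[
\tfrac12tK-\tfrac12R_t\leq tK_t\leq\tfrac32tK+\tfrac12R_t\qquad\text{on }\Theta.
\]
Let $S\subseteq\Theta$ be Borel and $p\in(0,1)$. Restricting the integral $Z_t(S)$ to $\{K\leq1/t\}$ for a lower bound, and splitting it at $K=t^{-p}$ for an upper bound, yields
\begin{equation}\label{sandwich}
e^{-(R_t+3)/2}\,v(S,1/t)\leq Z_t(S)\leq e^{R_t/2}\left[v(S,t^{-p})+e^{-t^{1-p}/2}\right].
\end{equation}
Both factors involving $R_t$ are $t^{o(1)}$.

If $a<\ell(S)$, then $v(S,t^{-p})\leq t^{-pa}$ for large $t$, so $Z_t(S)\leq t^{-pa+o(1)}$. If $a>\ell(S)$, then $v(S,\epsilon)\geq\epsilon^a$ for arbitrarily small $\epsilon$. At the dates $t=\lfloor1/\epsilon\rfloor$, we then have $v(S,1/t)\geq(t+1)^{-a}$, so $Z_t(S)\geq t^{-a+o(1)}$ along these dates. Letting $p\uparrow1$ and $a\to\ell(S)$ gives
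\[
\limsup_{t\to\infty}\frac{\log Z_t(S)}{\log t}=-\ell(S).
\]
For $S=\Theta$, Lemma \ref{volume} and the lower bound in \eqref{sandwich} show that this upper limit is a limit. Thus $\log Z_t(\Theta)/\log t\to-\underline\lambda$, and \eqref{bayes} gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For (i), the set $\Theta\setminus U$ is compact and misses $\Theta^{**}$, so $\ell(\Theta\setminus U)>\underline\lambda$ by Lemma \ref{cover}. By Proposition \ref{rate}, any constant $\epsilon(U)$ strictly between $0$ and $\ell(\Theta\setminus U)-\underline\lambda$ works.

For (ii), suppose that $\theta\in\Theta^{**}\setminus F$. Let $U$ be the complement of a closed ball of positive radius around $\theta$ that misses $F$. Then $U\supseteq F$ is open and $\ell(\Theta\setminus U)\leq\lambda(\theta)=\underline\lambda$. By Proposition \ref{rate}, $\limsup_t\log\mu_t(\Theta\setminus U)/\log t\geq0$ almost surely. The hypothesis on $F$ makes this upper limit negative almost surely, a contradiction.
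\end{proof}

\begin{thebibliography}{99}

\bibitem[Berk(1966)]{berk}
Berk, R. H. 1966. ``Limiting Behavior of Posterior Distributions when the Model Is Incorrect.'' \textit{Annals of Mathematical Statistics} 37: 51--58.

\bibitem[Bhattacharya, Pati and Plummer(2020)]{bpp}
Bhattacharya, A., D. Pati, and S. Plummer. 2020. ``Evidence Bounds in Singular Models: Probabilistic and Variational Perspectives.'' arXiv:2008.04537.

\bibitem[Comte, Lion and Rolin(2000)]{clr}
Comte, G., J.-M. Lion, and J.-P. Rolin. 2000. ``Nature log-analytique du volume des sous-analytiques.'' \textit{Illinois Journal of Mathematics} 44: 884--888.

\bibitem[Denef and van den Dries(1988)]{ddd}
Denef, J., and L. van den Dries. 1988. ``$p$-adic and Real Subanalytic Sets.'' \textit{Annals of Mathematics} 128: 79--138.

\bibitem[Gaffney(1992)]{gaffney}
Gaffney, T. 1992. ``Integral Closure of Modules and Whitney Equisingularity.'' \textit{Inventiones Mathematicae} 107: 301--322.

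\bibitem[Jin(2026)]{jin}
Jin, D. J. 2026. ``Singular Equilibrium and Selection of Narratives.'' arXiv:2610.11615.

\bibitem[Lejeune-Jalabert and Teissier(2008)]{ljt}
Lejeune-Jalabert, M., and B. Teissier. 2008. ``Cl\^oture int\'egrale des id\'eaux et \'equisingularit\'e.'' \textit{Annales de la Facult\'e des Sciences de Toulouse} 17: 781--859.

\bibitem[{\L}ojasiewicz(1965)]{loj}
{\L}ojasiewicz, S. 1965. \textit{Ensembles semi-analytiques}. Lecture notes, IH\'ES.

\bibitem[Ma\v{r}\'{\i}kov\'a and Shiota(2014)]{ms}
Ma\v{r}\'{\i}kov\'a, J., and M. Shiota. 2014. ``Measuring Definable Sets in O-minimal Fields.'' arXiv:1402.4787.

\bibitem[Ma\v{r}\'{\i}kov\'a and Walsberg(2015)]{mw}
Ma\v{r}\'{\i}kov\'a, J., and E. Walsberg. 2015. ``The Hausdorff Dimension of Metric Spaces Definable in O-minimal Expansions of the Real Field.'' arXiv:1510.07196.

\bibitem[van den Dries(1986)]{vdd86}
van den Dries, L. 1986. ``A Generalization of the Tarski-Seidenberg Theorem, and Some Nondefinability Results.'' \textit{Bulletin of the American Mathematical Society} 15: 189--193.

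\bibitem[van den Dries(1998)]{vdd98}
van den Dries, L. 1998. \textit{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Wang and Yang(2026)]{wy}
Wang, C., and Y. Yang. 2026. ``PAC-Bayes Bounds for Gibbs Posteriors via Singular Learning Theory.'' arXiv:2604.17219.

\bibitem[Watanabe(2001)]{wat01}
Watanabe, S. 2001. ``Algebraic Analysis for Nonidentifiable Learning Machines.'' \textit{Neural Computation} 13: 899--933.

\bibitem[Watanabe(2009)]{wat09}
Watanabe, S. 2009. \textit{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

\bibitem[Watanabe(2010)]{wat10}
Watanabe, S. 2010. ``Asymptotic Learning Curve and Renormalizable Condition in Statistical Learning Theory.'' \textit{Journal of Physics: Conference Series} 233: 012014.

\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\begin{center}
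{\Large Supplemental Appendix}
\end{center}

\section{General Outcome Spaces}\label{general}

Now let $Y$ be standard Borel, and let $P_*$ and $Q_\theta$ be densities with respect to a $\sigma$-finite measure. We take $Q_\theta(y)$ jointly measurable, as the definition of the posterior requires. Assumptions \ref{a1} and \ref{a2} are unchanged, with supports equal up to null sets. It remains to prove Lemma \ref{noise} for a version of $f$ that gives the same posterior. We do so by placing the log-likelihood ratio in a Hilbert space of functions dominated by $\sqrt K$.

\begin{fact}[Curve selection; \citealp{loj}]\label{curve}
Let $z$ lie in the closure of $A\subseteq\R^n$. Suppose that, in a neighborhood of $z$, the set $A$ is given by finitely many strict or weak inequalities between real analytic functions. Then some real analytic curve $(-1,1)\to\R^n$ sends $0$ to $z$ and $(0,1)$ into $A$.
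\end{fact}

Fix a bounded open $D\subseteq\C^d$ with $\Theta\subseteq D\subseteq\Theta^{(C)}$. The square-integrable holomorphic functions on $D$ form a separable Hilbert space $H$, in which convergence implies uniform convergence on compact sets. Consider the linear subspace
\[
G:=\{h\in H:\ |h|\leq C_h\sqrt K\text{ on }\Theta\text{ for some constant }C_h\}.
\]

\begin{lemma}\label{closed}
The subspace $G$ is closed, and there is $C_1$ with $|h(\theta)|\leq C_1\|h\|\sqrt{K(\theta)}$ for all $h\in G$ and $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Suppose that $h_n\in G$ and $h_n\to h\notin G$. The set
\[
A:=\{(\theta,s)\in\Theta\times(0,1):K(\theta)<s^2|h(\theta)|^2\}
\]
has points with arbitrarily small $s$, so its closure contains a point $(\bar\theta,0)$. Let $x\mapsto(\gamma(x),s(x))$ be the curve that Fact \ref{curve} provides at this point. Extend $\gamma$ holomorphically to a small closed disc around $0$ that it maps into $D$.

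Since $h(\gamma(x))\neq0$ for $x>0$, the Taylor series of $h\circ\gamma$ at $0$ has a first nonzero term $cx^m$. For each $n$, as $x\downarrow0$,
\[
|h_n(\gamma(x))|\leq C_{h_n}\sqrt{K(\gamma(x))}\leq C_{h_n}\,s(x)\,|h(\gamma(x))|=o(x^m).
\]
So the coefficient of $x^m$ in $h_n\circ\gamma$ is zero. But $h_n\circ\gamma\to h\circ\gamma$ uniformly on the disc, so $c=0$ by Cauchy's formula, a contradiction.

Thus $G$ is a Hilbert space. The continuous linear functionals $h\mapsto h(\theta)/\sqrt{K(\theta)}$, for $\theta\in\Theta\setminus\Theta^*$, are pointwise bounded on $G$ by definition. The uniform boundedness principle gives $C_1$. For $\theta\in\Theta^*$, both sides of the inequality vanish.
\end{proof}

The next lemma is a weak form of the law of the iterated logarithm. We include the standard truncation argument.

\begin{lemma}\label{sums}
Let $X_1,X_2,\ldots$ be i.i.d.\ in a separable Hilbert space, with mean zero and $\sigma^2:=\E\|X_1\|^2<\infty$. Then $\|\sum_{s\leq t}X_s\|^2=o(t\log t)$ almost surely.
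\end{lemma}
\begin{proof}
Let $X_s':=X_s\mathbf 1\{\|X_s\|^2\leq s\}$. Since $\sum_s\Pr(\|X_s\|^2>s)\leq\sigma^2$, almost surely $X_s'=X_s$ for all large $s$. Moreover, $\|\E X_s'\|=\|\E(X_s-X_s')\|\leq\sigma^2/\sqrt s$, and these bounds sum to $O(\sqrt t)$ over $s\leq t$. It therefore suffices to bound $T_t:=\sum_{s\leq t}W_s$, where $W_s:=X_s'-\E X_s'$.

We have $\E\|W_s\|^2\leq\sigma^2$ and $\|W_s\|^2\leq4s$. In the expansion of $\E\|T_t\|^4$, every term in which some index appears exactly once vanishes, so
\[
\E\|T_t\|^4\leq\sum_{s\leq t}\E\|W_s\|^4+3(t\sigma^2)^2\leq(4\sigma^2+3\sigma^4)t^2.
\]
Doob's maximal inequality for the submartingale $\|T_t\|^4$ gives
\[
\Pr\Big(\max_{t\leq2^n}\|T_t\|^4\geq4^nn^{3/2}\Big)=O(n^{-3/2}).
\]
By the Borel-Cantelli lemma, $\|T_t\|^2=O(t(\log t)^{3/4})$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise} for general $Y$]
Since $Y$ is standard Borel, $L^2(P_*)$ has a countable orthonormal basis $(u_n)$ of real functions. The functions $h_n(\theta):=\E[u_n(y)f(y,\theta)]$ are holomorphic on $D$, and Parseval's identity gives
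\[
\sum_n|h_n(\theta)|^2=\E|f(y,\theta)|^2\leq\E M^2.
\]
Integrating over $D$ shows that $\sum_n\|h_n\|^2<\infty$, and \eqref{variance} shows that each $h_n$ lies in $G$. Since $G$ is closed, the orthogonal series $\Phi(y):=\sum_nu_n(y)h_n$ converges in $L^2(P_*;G)$.

Evaluation at $\theta$ is continuous on $G$, so for each $\theta$ we have $\Phi(y)(\theta)=f(y,\theta)$ for almost every $y$. We use this jointly measurable version of $f$. By Fubini's theorem, the replacement almost surely changes each $K_t$ only on a Lebesgue-null set, so it leaves every $Z_t(S)$ unchanged.

Let $X_s:=\Phi(y_s)-\E\Phi$. The sum $\sum_{s\leq t}X_s$ lies in $G$, and its value at $\theta\in\Theta$ is $t(K_t(\theta)-K(\theta))$. By Lemma \ref{closed}, the required inequality holds with
\[
R_t:=\frac{C_1^2}{t}\Big\|\sum_{s\leq t}X_s\Big\|^2,
\]
and $R_t=o(\log t)$ almost surely by Lemma \ref{sums}.
\end{proof}

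\end{document}
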